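# When does data subsampling speed up non-conjugate natural gradient variational inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic natural gradient variational inference (NGVI) replaces passes over $M$ data points by small batches. We study how much this can save in non-conjugate models, assuming only that each term of the objective is smooth relative to the negative entropy. The answer depends on the variance function of the variational family.

When this function is concave, as for mean-field Bernoulli, categorical and Poisson families, a constant step size and a dyadic batch size schedule reproduce the stationarity guarantee of full-batch NGVI with $\mathcal O(\sqrt M\log^{3/2}\chi)$ data accesses per step. Here $\chi$ measures the variation of the Fisher information over the constraint set, and the bound does not depend on the number of factors.

For Gaussians with unknown variances, this speed-up is impossible. If the variances range over $[1,b]$, the optimal dimension-free cost per step over all randomized algorithms is $\min\{M,b\sqrt M\}$ up to logarithms, so full-batch NGVI is nearly optimal at $b=\sqrt M$. Among product families with quadratic or power variance function, concavity is necessary and sufficient for the square-root speed-up.

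## 1 INTRODUCTION

Variational inference (VI) fits a tractable distribution to a Bayesian posterior by minimizing a Kullback–Leibler divergence. Over an exponential family, natural gradient descent (Amari, 1998) on this objective is mirror descent in the expectation parameters (Raskutti and Mukherjee, 2015). Its use on large data sets rests on subsampling: each step reads a few data points instead of all $M$ of them (Hoffman et al., 2013).

The effect of the batch size is best understood near conjugacy. Wu and Gardner (2024) proved an $\mathcal O(1/T)$ rate for conjugate models. Guilmeau, Hendrikx and Forbes (2026) added Bregman projections and analyzed several step and batch size schedules. Their rates rest on two hypotheses. The first is relative strong convexity, which they establish when the objective is the negative entropy plus an affine function. The second is that batches of size $N$ have Bregman variance $\mathcal O(1/N)$, which they verify in two Gaussian examples. Their experiments also show that the best schedule per iteration need not be the best per data access.

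Without conjugacy, the objective is generally not convex in the expectation parameters, but it can remain relatively smooth (Sun et al., 2025). We ask how many data accesses are then needed to do the work of one exact NGVI step. A full pass uses $M$. In Euclidean geometry, variance reduction brings this down to $\sqrt M$ (Fang et al., 2018; Zhou et al., 2020). Transferring that result by comparing norms costs a power of the condition number of the Fisher information, which is the quantity natural gradients are meant to remove.

We make three contributions. **(1)** We prove that a batch of size $N$ reduces the squared error by a factor $N$, up to a logarithm, even in a local norm chosen after the batch has been seen. **(2)** We deduce that projected NGVI with a dyadic schedule needs about $\alpha\sqrt M$ accesses per step, where $\alpha\ge1$ measures the failure of concavity of the variance function. For finite sums this requires neither convexity nor a variance bound. **(3)** We prove a lower bound for all randomized algorithms. It shows that the factor $\alpha$ is sharp up to logarithms for Gaussian variances and for a range of power variance functions.

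Sections 2 and 3 give the setting and the algorithm. Section 4 states the upper and lower bounds, and Section 5 applies them to standard families. Section 6 discusses earlier work. All proofs are in the Appendix.

## 2 BACKGROUND

**Notation.** The order $\preceq$ is the Loewner order, and concavity of matrix-valued maps refers to it. For a differentiable function $h$, we write $d_h(z,\omega)=h(z)-h(\omega)-\langle\nabla h(\omega),z-\omega\rangle$. For a real random variable $X$, we write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

**Exponential families.** Let $\{q_\omega\}$ be a minimal steep exponential family with sufficient statistic $\Gamma$, log-partition function $A$, and expectation parameter $\omega=\mathbb E_{q_\omega}[\Gamma(X)]$. We write $h=A^*$ for the negative entropy, so that $d_h(z,\omega)=\mathrm{KL}(q_z,q_\omega)$. The **variance function** of the family is
$$V(\omega)=\mathrm{Cov}_{q_\omega}(\Gamma(X))=\nabla^2h(\omega)^{-1}.$$
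For a mean-field family it is block diagonal. For a product of $d$ copies of a one-parameter family, $V(\omega)=\mathrm{diag}(v(\omega_1),\dots,v(\omega_d))$.

**Variational inference.** For a posterior $\pi(x)\propto p_0(x)\prod_{m=1}^Mp(y_m|x)$, the objective $\mathrm{KL}(q_\omega,\pi)$ equals, up to a constant,
$$f=\frac1M\sum_{m=1}^Mf_m,\qquad f_m(\omega)=\mathrm{KL}(q_\omega,p_0)-M\,\mathbb E_{q_\omega}[\log p(y_m|X)].\tag{1}$$
We minimize $f$ over a convex set $C$. Our general results use only the finite-sum structure and the assumptions of Section 3.2.

**Stationarity.** Given a relative smoothness constant $\ell>0$, define
$$\mathcal G(\omega)=\max_{z\in C}\big\{\langle\nabla f(\omega),\omega-z\rangle-4\ell\,d_h(z,\omega)\big\}.\tag{2}$$
Up to a factor $8\ell$, this is the Bregman forward-backward envelope used by Fatkhullin and He (2024) and Sun et al. (2025). It is nonnegative and vanishes exactly at stationary points.

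The maximizer in (2) is the exact projected NGVI step with step size $1/(4\ell)$, and this step decreases $f$ by at least $\mathcal G(\omega)$. If the initial gap is $\Delta$, full-batch NGVI therefore satisfies $\sum_t\mathcal G(\omega_t)\le\Delta$. It reaches $\mathcal G\le\varepsilon$ within $\lceil\Delta/\varepsilon\rceil$ steps.

**Data complexity.** A **query** $(m,\omega)$, with $\omega\in C$, returns $f_m(\omega)$ and $\nabla f_m(\omega)$. Algorithms may be adaptive and randomized. They know $h$ and $C$, and all other computation is free. If $Q$ queries produce $\hat\omega\in C$ with $\mathbb E\mathcal G(\hat\omega)\le\varepsilon$, we call $Q\varepsilon/\Delta$ the **cost per step**.

## 3 PROJECTED NGVI WITH DYADIC BATCH SIZES

### 3.1 The algorithm

Algorithm 1 takes ordinary projected NGVI steps. Its gradient estimator is a binary form of the nested estimator of Zhou et al. (2020).

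> **Algorithm 1.** Choose $\omega_0\in C$, a step size $\eta$, an integer $K\ge0$, and batch sizes $N_0,\dots,N_{K-1}$. For $t=0,1,\dots$:
>
> 1. If $2^K$ divides $t$, set $g_t=\nabla f(\omega_t)$.
> 2. Otherwise, let $2^k$ be the largest power of two dividing $t$. Draw $N_k$ fresh independent uniform indices $\xi_n$ and set
> $$g_t=g_{t-2^k}+\frac1{N_k}\sum_{n=1}^{N_k}\big(\nabla f_{\xi_n}(\omega_t)-\nabla f_{\xi_n}(\omega_{t-2^k})\big).$$
> 3. Set $\omega_{t+1}=\arg\min_{z\in C}\{\eta\langle g_t,z\rangle+d_h(z,\omega_t)\}$.

Whenever the unconstrained natural gradient step is defined, line 3 equals that step followed by a Bregman projection, as in Guilmeau et al. (2026). The algorithm stores $\mathcal O(K+1)$ vectors.

A correction spanning $2^k$ steps is discarded after $2^k$ further steps. Its error is therefore only measured near the place where it was created. This matters because the Fisher metric changes along the trajectory.

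### 3.2 Assumptions

- **(A1)** $C$ is a compact convex subset of $\operatorname{int}\operatorname{dom}h$, and $f(\omega_0)-\min_Cf\le\Delta$.
- **(A2)** There are $\alpha,\chi\ge1$ and a continuous concave matrix-valued map $W$ on $C$, block diagonal with fixed blocks of size at most $n_0$, such that
$$V(\omega)\preceq W(\omega)\preceq\alpha V(\omega),\qquad W(\omega)\preceq\chi W(\omega')\qquad\forall\omega,\omega'\in C.$$
- **(A3)** Each $f_m$ is twice continuously differentiable, and $-\ell\nabla^2h\preceq\nabla^2f_m\preceq\ell\nabla^2h$ on $C$.

Assumption (A3) is two-sided relative smoothness (Bauschke et al., 2017; Lu et al., 2018). Assumption (A2) involves only the family and the constraint set, and it always holds with some constants. If $V$ is concave, we take $W=V$ and $\alpha=1$.

We use the notation
$$\|u\|_\omega^2=u^\top W(\omega)^{-1}u,\qquad \|g\|_{\omega,*}^2=g^\top W(\omega)g,$$
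$$\Lambda=1+\log\chi,\qquad H=\alpha^2\Lambda^2(n_0+\log\chi).$$

## 4 DATA COMPLEXITY OF NON-CONJUGATE NGVI

### 4.1 Upper bounds

The error of a batch affects later iterates, and those iterates determine the norm in which the error matters. The usual variance identity does not cover this dependence. The next result does.

**Proposition 1.** *Assume (A2). Let $\xi_1,\dots,\xi_N$ be i.i.d., let $a(\xi)$ be a square-integrable vector, and set $\zeta=\frac1N\sum_na(\xi_n)-\mathbb Ea(\xi_1)$. Let $Y\in C$ and $\varrho\ge0$ be random variables with arbitrary dependence on the batch. Suppose that, almost surely, $\|a(\xi)\|_{Y,*}\le\varrho+\sigma(\xi)$ for every $\xi$, where $\sigma\ge0$ is a deterministic function. Then*
$$\big\|\,\|\zeta\|_{Y,*}\big\|_{L^2}\le\sqrt{\frac{32(n_0+\log\chi)}{N}}\;\big(\|\varrho\|_{L^2}+\|\sigma(\xi_1)\|_{L^2}\big).$$

**Finite sums.** Let $c_0=2^{21}$, a constant we have not optimized. Let $K\ge0$ be the largest integer with $c_0H4^K\le M$, and take $K=0$ if there is none. Set
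$$\eta=\frac1{3\ell},\qquad N_k=\big\lceil c_0H\,4^K3^{k-K}\big\rceil.\tag{3}$$

**Proposition 2.** *Assume (A1)–(A3). With the schedule (3), for every positive multiple $T$ of $2^K$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G(\omega_t)\le\frac\Delta T.$$
*A uniformly chosen iterate $\hat\omega$ therefore satisfies $\mathbb E\mathcal G(\hat\omega)\le\varepsilon$ after*
$$\mathcal O\Big(M+\frac\Delta\varepsilon\min\big\{M,\sqrt{HM}\big\}\Big)$$
*queries. The implied constant is absolute.*

This is the full-batch guarantee, with no noise term. For bounded block size, the cost per step is $\mathcal O(\alpha\Lambda^{3/2}\sqrt M)$ after the first pass.

**Expectations.** The same schedule applies to data streams, and to Monte Carlo estimators whose sample functions satisfy (A3).

**Proposition 3.** *Assume (A1) and (A2). Let $f=\mathbb Ef_\xi$ and $\nabla f=\mathbb E\nabla f_\xi$, where every $f_\xi$ satisfies (A3). Suppose that*
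$$\sup_{\omega\in C}\big\|V(\omega)^{1/2}\big(\nabla f_\xi(\omega)-\nabla f(\omega)\big)\big\|_2\le\sigma(\xi),\qquad\mathbb E\sigma(\xi)^2\le\sigma^2.$$
*Choose any integer $M\ge c_0H$, use the schedule (3), and replace line 1 of Algorithm 1 by an average over $M$ fresh draws. Then, for every positive multiple $T$ of $2^K$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G(\omega_t)\le\frac\Delta T+\frac{512\,\alpha(n_0+\log\chi)\sigma^2}{\ell M}.$$

Taking $M$ proportional to $1/\varepsilon$ gives sample complexity $\mathcal O(\varepsilon^{-3/2})$. The rate $1/\sqrt T$ of plain stochastic NGVI, proved under a different noise condition (Sun et al., 2025), corresponds to $\varepsilon^{-2}$.

### 4.2 Lower bound

Consider a one-parameter family whose variance function $v$ is nondecreasing on a compact interval $[a,b]$ of means. The nonincreasing case follows by reflection. Choose $r>0$ with $r(\sqrt v)'\le1$ on $[a,b]$, and put
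$$R=\sqrt{\frac{v(b)}{v(a)}},\qquad S=\frac1r\int_a^b\frac{dx}{\sqrt{v(x)}}.$$
A gradient error created at $a$ is $R$ times larger when measured at $b$. The quantity $S$ is the Fisher length of the interval in units of $r$.

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. Let $S\ge6$, $M\ge1$, $\ell>0$ and $\Delta\ge2\varepsilon>0$. Set*
$$p=\min\Big\{1,\ \frac R{\sqrt M},\ \sqrt{\frac{\varepsilon}{\ell r^2\log(M\Delta/\varepsilon)}}\Big\},$$
*and suppose that $\Delta/\varepsilon\ge S/(cp)$. For $d$ large enough, consider the product family on $C=[a,b]^d$ with $\omega_0=(a,\dots,a)$. Any randomized algorithm that achieves $\mathbb E\mathcal G(\hat\omega)\le\varepsilon$ on every finite sum satisfying (A1) and (A3) needs a query budget*
$$Q\ge c\,\frac{pM}{S}\,\frac\Delta\varepsilon.$$
*In particular, if $\varepsilon\ge\ell r^2\log(M\Delta/\varepsilon)$, the cost per step is at least $c\min\{M,R\sqrt M\}/S$.*

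The hard objective leads successive hidden groups of coordinates from $a$ toward $b$. Near $b$, the mean gradient encodes a sign pattern that unlocks the next group. Each term $f_m$ masks this pattern with a large, almost linear function. That function is curved only near $a$, where (A3) permits large curvature. Reading each pattern takes a constant fraction of a pass through the data.

## 5 ILLUSTRATIONS

### 5.1 Discrete latent variables

For a categorical factor, $V(\omega)=\mathrm{diag}(\omega)-\omega\omega^\top$ is concave. Moreover, (A3) holds for every bounded log-likelihood, with a constant that does not depend on the number of latent variables.

**Corollary 1.** *Consider a mean-field family of $d$ categorical variables with at most $n_0+1$ values each, and a prior in this family. Suppose each $x\mapsto\log p(y_m|x)$ has oscillation at most $B_0$. Let $C$ require every category probability to be at least $\delta\le1/(n_0+1)$. Then (1) satisfies (A3) with $\ell=1+MB_0/\sqrt2$, and Algorithm 1 reaches $\mathbb E\mathcal G\le\varepsilon$ in*
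$$\mathcal O\Big(M+\frac\Delta\varepsilon\sqrt M\,\log(1/\delta)\sqrt{n_0+\log(1/\delta)}\Big)$$
*queries.*

### 5.2 Gaussian variances

For centered Gaussians with diagonal covariance, $\omega_j$ is the variance of coordinate $j$ and $v(x)=2x^2$.

**Corollary 2.** *Consider this family on $C=[1,b]^d$, with $b\ge e^6$. Suppose that $\varepsilon\ge\ell\log(M\Delta/\varepsilon)$ and $\Delta/\varepsilon\ge\sqrt M\log(b)/c$. Up to absolute constants, the optimal cost per step, in the worst case over $d$, lies between*
$$\frac{\min\{M,b\sqrt M\}}{\log b}\qquad\text{and}\qquad\min\big\{M,\ b\sqrt M\log^{3/2}b\big\}.$$
*For $b=\sqrt M$, no algorithm improves on full-batch NGVI by more than a factor $\mathcal O(\log M)$.*

Proposition 4 also applies at smaller tolerances. For $b=\sqrt M$, its bound exceeds $\sqrt M$ per step until $\varepsilon/\ell$ falls to about $1/M$, up to logarithms.

Gamma factors with fixed shape have the same geometry, since their negative entropy is a multiple of $h_0(\omega)=-\sum_j\log\omega_j$. For them, the obstruction occurs for actual posteriors once the oracle has finite precision.

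**Corollary 3.** *Define (2) and (A3) using $h_0$, and allow the oracle an arbitrary error of size at most $\delta>0$ in values and gradients. For Gamma factors with large enough shape, the lower bound of Corollary 2 holds even when $f$ must have the form (1), up to an additive constant, with an exponential prior and bounded log-likelihoods.*

### 5.3 Classical variance functions

Say that a one-parameter family has the **square-root speed-up** if, for some constant $c'$, a budget of
$$c'\Big(M+\sqrt M\,\big(1+\log\tfrac{\max_Iv}{\min_Iv}\big)^{c'}\,\frac\Delta\varepsilon\Big)$$
queries suffices on $I^d$, for all compact intervals $I$ and all $d,M,\ell,\Delta,\varepsilon$.

**Corollary 4.** *Suppose $v$ is a polynomial of degree at most two (Morris, 1982) or a power $x^\nu$ with $\nu\ge1$ (Jørgensen, 1997).*

1. *The family has the square-root speed-up if and only if $v$ is concave.*
2. *If $1<\nu<2$ and $e^6\le b\le M^{1/\nu}$, the optimal dimension-free cost per step on $[1,b]^d$ is $b^{\nu-1}\sqrt M$, up to a factor $\mathcal O_\nu(\log^{3/2}b)$. This holds when $\varepsilon\ge\ell\log(M\Delta/\varepsilon)$ and $\Delta/\varepsilon$ is large enough.*

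Thus the Gaussian location, binomial and Poisson families have the speed-up. The Gamma, negative binomial, hyperbolic secant, compound Poisson–Gamma and inverse Gaussian families do not.

## 6 RELATED WORK

Guilmeau et al. (2026) are our starting point. They use the Bregman variance of Hendrikx (2024) to prove convergence to the optimum under relative strong convexity. Proposition 1 plays the role of their $1/N$ variance hypothesis. We make no convexity assumption, and our conclusion is accordingly stationarity. Sun et al. (2025) treat non-conjugate mean-field Gaussian NGVI under the variance condition of Hanzely and Richtárik (2021), and obtain a faster global rate for log-concave likelihoods. Our lower bound assumes neither a small variance nor log-concavity. It shows that some such information beyond relative smoothness is needed to justify subsampling over Gaussian families.

For convex relatively smooth sums, Dragomir et al. (2021) analyze variance reduction through a gain function that compares Bregman divergences at different points. In the non-convex case, Latafat et al. (2022) give an incremental method under relative smoothness. The closest upper bound is that of Zhang (2024), who obtains a $\sqrt M$ dependence for strongly convex kernels on $\mathbb R^d$ whose Hessians are uniformly well conditioned on sets of fixed diameter. Qiu et al. (2026) use a dual conditioning assumption to study random reshuffling. Proposition 2 permits large changes in the Hessian and, for concave $V$, pays only powers of their logarithm. Concavity of the inverse Hessian also characterizes joint convexity of Bregman divergences (Bauschke and Borwein, 2001).

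Algorithm 1 adapts the Euclidean estimators of Fang et al. (2018) and especially Zhou et al. (2020). The proof of Proposition 1 uses the classical sign-flip argument for self-normalized sums (Efron, 1969). Our contribution to the upper bound is the control of these estimators in a moving Fisher metric.

Euclidean lower bounds of order $\sqrt M$ under mean-square smoothness are due to Fang et al. (2018) and Zhou and Gu (2019), and we claim no novelty for the case $R=1$. Our construction borrows gated chains and radial confinement from Carmon et al. (2020), and the hiding of signs in weakly biased coins from Agarwal et al. (2012). The new ingredient is the amplification of the masking noise by the variance function. Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) prove a different limitation of relative smoothness: the failure of acceleration for convex objectives.

## 7 CONCLUSION

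In non-conjugate NGVI, the worst-case value of subsampling depends on the variational family. Concave variance functions retain the Euclidean square-root saving up to logarithms, while Gaussian variances can remove almost all of it.

These results concern stationarity and worst-case query counts, and the lower bound uses high dimension. The logarithmic gaps remain open, as does a matching characterization for arbitrary variance functions.

## References

- Agarwal, A., Bartlett, P., Ravikumar, P., and Wainwright, M. (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
- Aguirre, J. M. and Ostrovskii, D. M. (2026). Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
- Amari, S. (1998). Natural gradient works efficiently in learning. *Neural Computation*.
- Bauschke, H., Bolte, J., and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*
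- Bauschke, H. and Borwein, J. (2001). Joint and separate convexity of the Bregman distance. *Studies in Computational Mathematics* 8.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Dragomir, R.-A., Even, M., and Hendrikx, H. (2021). Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. arXiv:2104.09813.
- Dragomir, R.-A., Taylor, A., d'Aspremont, A., and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.*
- Efron, B. (1969). Student's t-test under symmetry conditions. *JASA*.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Fatkhullin, I. and He, N. (2024). Taming nonconvex stochastic mirror descent with general Bregman divergence. arXiv:2402.17722.
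- Guilmeau, T., Hendrikx, H., and Forbes, F. (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683.
- Hanzely, F. and Richtárik, P. (2021). Fastest rates for stochastic mirror descent methods. *Comput. Optim. Appl.*
- Hendrikx, H. (2024). Investigating variance definitions for mirror descent with relative smoothness. arXiv:2404.12213.
- Hoffman, M., Blei, D., Wang, C., and Paisley, J. (2013). Stochastic variational inference. *JMLR*.
- Jørgensen, B. (1997). *The Theory of Dispersion Models*. Chapman & Hall.
- Latafat, P., Themelis, A., Ahookhosh, M., and Patrinos, P. (2022). Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity. *SIAM J. Optim.*
- Lu, H., Freund, R., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*
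- Morris, C. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.*
- Qiu, J., Mei, L., and Zhang, J. (2026). Shuffling the stochastic mirror descent via dual Lipschitz continuity and kernel conditioning. arXiv:2603.16042.
- Raskutti, G. and Mukherjee, S. (2015). The information geometry of mirror descent. *IEEE Trans. Inf. Theory*.
- Sun, F., Fatkhullin, I., and He, N. (2025). Natural gradient VI: guarantees for non-conjugate models. arXiv:2510.19163.
- Wu, K. and Gardner, J. (2024). Understanding stochastic natural gradient variational inference. arXiv:2406.01870.
- Zhang, J. (2024). Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155.
- Zhou, D. and Gu, Q. (2019). Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.
- Zhou, D., Xu, P., and Gu, Q. (2020). Stochastic nested variance reduction for nonconvex optimization. *JMLR*.

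## A PROOFS OF SECTION 4

### A.1 Proof of Proposition 1

Let $\xi_1',\dots,\xi_N'$ be a second sample, independent of the batch, $Y$ and $\varrho$. Put $b_n=a(\xi_n)-a(\xi_n')$. By Jensen's inequality,
$$\mathbb E\|\zeta\|_{Y,*}^2\le N^{-2}\,\mathbb E\Big\|\sum_nb_n\Big\|_{Y,*}^2.\tag{4}$$

Fix one diagonal block. Let $W_Y$ be that block of $W(Y)$, and let $W_0$ be that block of $W$ at a fixed point of $C$. Let $B$ be the matrix whose $n$-th column is the restriction of $b_n$ to the block. Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto the row space of $B$, and set $\tau=\|\Pi\mathbf 1\|_2^2$.

Since $B\mathbf 1=B\Pi\mathbf 1$, Cauchy–Schwarz gives $(B\mathbf 1)(B\mathbf 1)^\top\preceq\tau BB^\top$. For every $s\ge0$, it follows that
$$(B\mathbf 1)^\top W_Y(B\mathbf 1)\le s\operatorname{tr}(W_YBB^\top)+\chi(\tau-s)_+\operatorname{tr}(W_0BB^\top).\tag{5}$$
The last term depends on $B$ alone.

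Multiplying the columns of $B$ by independent uniform signs $\epsilon_n$ preserves its law, leaves $BB^\top$ unchanged, and replaces $\tau$ by $\|\Pi\epsilon\|_2^2$. With $g$ a standard Gaussian vector,
$$\mathbb E_\epsilon e^{\|\Pi\epsilon\|_2^2/4}=\mathbb E_g\mathbb E_\epsilon e^{\langle\Pi g,\epsilon\rangle/\sqrt2}\le\mathbb E_ge^{\|\Pi g\|_2^2/4}\le2^{n_0/2}.$$
Using $x_+\le2e^{x/4}$ and then $W_0\preceq\chi W_Y$, the expectation of the last term in (5) is at most
$$2\chi^22^{n_0/2}e^{-s/4}\,\mathbb E\operatorname{tr}(W_YBB^\top).$$

Choose $s=2n_0\log2+8\log\chi$. The prefactor then equals $2$, and $s+2\le8(n_0+\log\chi)$. Summing over blocks gives
$$\mathbb E\Big\|\sum_nb_n\Big\|_{Y,*}^2\le8(n_0+\log\chi)\sum_n\mathbb E\|b_n\|_{Y,*}^2.$$
Finally, $\|b_n\|_{Y,*}\le2\varrho+\sigma(\xi_n)+\sigma(\xi_n')$. Minkowski's inequality and (4) complete the proof. ∎

### A.2 A geometric lemma

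**Lemma 1.** *Assume (A2), with $C$ convex.*

*(i) If $-\ell\nabla^2h\preceq\nabla^2F\preceq\ell\nabla^2h$ on $C$, then for all $y,w\in C$,*
$$\|\nabla F(y)-\nabla F(w)\|_{w,*}\le\ell\alpha\Lambda\|y-w\|_w.$$

*(ii) For all $y,z\in C$, we have $\|z-y\|_{(y+z)/2}^2\le4d_h(z,y)$.*

*(iii) Let $y_0,\dots,y_n,z\in C$ and $D^2=4n\sum_{j<n}d_h(y_{j+1},y_j)$. Fix $i$ and let $Y=(y_i+z)/2$. There is $w\in C$ such that*
$$\|\cdot\|_{Y,*}\le\sqrt2\,\|\cdot\|_{w,*},\qquad\max_j\|y_j-w\|_w\le\sqrt2\,\big(D+\sqrt{d_h(z,y_i)}\big).$$

*Proof.* (i) Put $y_\tau=y+\tau(w-y)$. Concavity and the definition of $\chi$ give $W(y_\tau)\succeq\max\{\tau,1/\chi\}W(w)$. Hence
$$\nabla^2h(y_\tau)\preceq\alpha\min\{1/\tau,\chi\}\,W(w)^{-1}.$$
The symmetric matrix $W(w)^{1/2}\nabla^2F(y_\tau)W(w)^{1/2}$ therefore has operator norm at most $\ell\alpha\min\{1/\tau,\chi\}$. Integrate along the segment and use $\int_0^1\min\{1/\tau,\chi\}\,d\tau=\Lambda$.

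(ii) Put $z_\tau=y+\tau(z-y)$. Then
$$V(z_\tau)\preceq W(z_\tau)+W(z_{1-\tau})\preceq2W(z_{1/2}).$$
Insert this into $d_h(z,y)=\int_0^1(1-\tau)(z-y)^\top V(z_\tau)^{-1}(z-y)\,d\tau$.

(iii) Let $m_j=(y_j+y_{j+1})/2$, and let $\bar m$ be the average of $m_0,\dots,m_{n-1}$. For any vector $g$ and any indices $j',j''$, Cauchy–Schwarz, concavity and (ii) give
$$|\langle g,y_{j'}-y_{j''}\rangle|\le\Big(\sum_j\|g\|_{m_j,*}^2\Big)^{1/2}\Big(\sum_j\|y_{j+1}-y_j\|_{m_j}^2\Big)^{1/2}\le D\|g\|_{\bar m,*}.$$
Thus the convex hull of the $y_j$, which contains $\bar m$, has diameter at most $D$ in $\|\cdot\|_{\bar m}$.

Take $w=(Y+\bar m)/2$. Then $2W(w)\succeq W(Y)$, which proves the first claim, and $2W(w)\succeq W(\bar m)$. For the second claim, write
$$w-y_j=\tfrac12(Y-y_i)+\tfrac12(y_i-y_j)+\tfrac12(\bar m-y_j).$$
By (ii), $\|Y-y_i\|_Y\le\sqrt{d_h(z,y_i)}$. The other two differences have $\|\cdot\|_{\bar m}$-norm at most $D$. ∎

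### A.3 Proofs of Propositions 2 and 3

We treat both results together. Put $N_K=M$. Set $\bar\sigma=0$ for Proposition 2, and $\bar\sigma^2=64\alpha(n_0+\log\chi)\sigma^2/M$ for Proposition 3. If $K=0$ in Proposition 2, all gradients are exact and Step 1 proves the rate. In every other case, $N_k\ge c_0H4^K3^{k-K}$ for $0\le k\le K$.

**Step 1: descent.** Define
$$e_t=g_t-\nabla f(\omega_t),\qquad d_t=d_h(\omega_{t+1},\omega_t),\qquad E_t=\max_{z\in C}\big\{|\langle e_t,z-\omega_t\rangle|-\ell d_h(z,\omega_t)\big\}.$$
Relative smoothness gives
$$f(\omega_{t+1})\le f(\omega_t)+\langle g_t,\omega_{t+1}-\omega_t\rangle+2\ell d_t+E_t.$$
By the definition of the update,
$$\langle g_t,\omega_{t+1}-\omega_t\rangle+3\ell d_t=\min_{z\in C}\{\langle g_t,z-\omega_t\rangle+3\ell d_h(z,\omega_t)\}\le-\mathcal G(\omega_t)+E_t.$$
Together these yield
$$\mathcal G(\omega_t)+\ell d_t\le f(\omega_t)-f(\omega_{t+1})+2E_t.\tag{6}$$

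**Step 2: the error at one time.** Fix $t<T$. Let $Z$ be a measurable maximizer in the definition of $E_t$, and set
$$Y=\frac{\omega_t+Z}2,\qquad\psi=d_h(Z,\omega_t),\qquad P=\sqrt{\mathbb E\psi}.$$

For $k<K$, let $I_{k,t}$ be the aligned dyadic interval of $2^{k+1}$ time steps containing $t$. Let $I_{K,t}$ be the aligned interval of $2^K$ steps containing $t$, which we call its epoch. Put
$$D_{k,t}^2=4|I_{k,t}|\sum_{t'\in I_{k,t}}d_{t'}.$$

Unrolling line 2 of Algorithm 1 writes $e_t$ as a sum of batch errors, with at most one from each level. Level $k<K$ occurs when the $k$-th binary digit of $t$ is one. Its batch is drawn at the midpoint $s$ of $I_{k,t}$ and estimates the mean of
$$a(\xi)=\nabla f_\xi(\omega_s)-\nabla f_\xi(\omega_{s-2^k}).$$
Apply Lemma 1(iii) to the iterates spanning $I_{k,t}$ and the point $Z$. Then apply Lemma 1(i) twice at the resulting point $w$. For every $\xi$ and every realization of the trajectory,
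$$\|a(\xi)\|_{Y,*}\le4\ell\alpha\Lambda\big(D_{k,t}+\sqrt\psi\big).$$

In Proposition 3 there is also an error from the start $s$ of the epoch, with $a(\xi)=\nabla(f_\xi-f)(\omega_s)$. The function $f_\xi-f$ satisfies the hypothesis of Lemma 1(i) with $2\ell$, and its gradient at $w$ has $\|\cdot\|_{w,*}$-norm at most $\sqrt\alpha\,\sigma(\xi)$. Hence
$$\|a(\xi)\|_{Y,*}\le4\ell\alpha\Lambda\big(D_{K,t}+\sqrt\psi\big)+\sqrt{2\alpha}\,\sigma(\xi).$$

Apply Proposition 1 to each batch, conditionally on the history before it is drawn, and then use Minkowski's inequality. With $\beta_k=\sqrt{512H/N_k}$ and $X_t=\sum_{k\le K}\beta_k\|D_{k,t}\|_{L^2}$, we get
$$\big\|\,\|e_t\|_{Y,*}\big\|_{L^2}\le\ell X_t+\ell P\sum_{k\le K}\beta_k+\bar\sigma.$$
The schedule ensures that
$$\sum_{k\le K}2^k\beta_k\le\frac1{64}\sum_{i\ge0}\Big(\frac{\sqrt3}2\Big)^i\le\frac18.\tag{7}$$
Lemma 1(ii) gives $E_t\le2\|e_t\|_{Y,*}\sqrt\psi-\ell\psi$. Therefore
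$$\mathbb EE_t\le2(\ell X_t+\bar\sigma)P-\tfrac34\ell P^2\le\frac{4(\ell X_t+\bar\sigma)^2}{3\ell}\le2\ell X_t^2+\frac{4\bar\sigma^2}\ell.\tag{8}$$

**Step 3: summation.** At each level, the intervals partition $\{0,\dots,T-1\}$. Thus $\sum_tD_{k,t}^2\le4^{k+2}\sum_td_t$. Minkowski's inequality and (7) give
$$\sum_tX_t^2\le\Big(\sum_{k\le K}2^{k+2}\beta_k\Big)^2\sum_t\mathbb Ed_t\le\frac14\sum_t\mathbb Ed_t.$$
By (8), $2\sum_t\mathbb EE_t\le\ell\sum_t\mathbb Ed_t+8T\bar\sigma^2/\ell$. Summing (6) now yields
$$\sum_{t<T}\mathbb E\mathcal G(\omega_t)\le\Delta+\frac{8T\bar\sigma^2}{\ell},$$
which proves both rates.

**Step 4: query count.** Level $k<K$ is used $2^{K-k-1}$ times per epoch, at a cost of $2N_k$ each time. If $K\ge1$, an epoch costs at most
$$M+2c_0H4^K\sum_{i\ge1}(2/3)^i\le5M.$$
If $K=0$, it costs $M$. We run $\lceil\Delta/(\varepsilon2^K)\rceil$ epochs, and $2^K\ge\max\{1,\frac12\sqrt{M/(c_0H)}\}$. This gives the count in Proposition 2. ∎

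### A.4 Proof of Proposition 4

**Step 1: one-dimensional functions.** Let $u(x)=r^{-1}\int_a^xv^{-1/2}$, which maps $[a,b]$ onto $[0,S]$. The condition on $r$ gives
$$(u')^2=\frac1{r^2v},\qquad|u''|\le\frac1{r^2v},\qquad0\le\frac{d\log\sqrt v}{du}\le1.\tag{9}$$
Fix a smooth nondecreasing function $\varsigma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\Phi(u)=\int_0^u\varsigma(3-w)\,dw,\qquad P(u)=\int_0^u\varsigma(w-1)\,\varsigma(S-2-w)\,dw,$$
$$\Theta(u)=2\varsigma(u-S+2)-1,\qquad\Psi(\gamma)=\varsigma(4\gamma-1),$$
$$\varphi(x)=\frac1{r\sqrt{v(b)}}\int_a^x\varsigma(u(x')-1)\,dx'.$$
We have $0\le\Phi\le3$ and $0\le P,\varphi\le S$. Both $P$ and $\varphi$ vanish when $u\le1$. By (9),
$$\frac{d\varphi}{du}=\varsigma(u-1)\sqrt{\frac{v}{v(b)}}\ge e^{-3}\ \text{ for }u\ge S-3,\qquad|\varphi''(x)|\le\frac{e^2\|\varsigma'\|_\infty}{R\,r^2v(x)}.\tag{10}$$
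For the last bound, $\varphi''$ is supported where $1\le u\le2$, and there $\sqrt v\le e^2\sqrt{v(a)}$.

**Step 2: a random finite sum.** The integers $L$ and $n$ will be fixed below. Choose uniformly at random $L$ disjoint ordered groups $J_1,\dots,J_L$ of $n$ coordinates each. We call their elements hidden coordinates.

Let $M_+=\lceil(M+\sqrt M)/2\rceil$ and $\beta=2M_+/M-1$, so that
$$M^{-1/2}\le\beta\le M^{-1/2}+2/M.$$
Independently for each position $j$ in each group, and independently of the locations of the groups, draw a uniform sign $s_j$. Then draw $(\xi_{mj})_{m\le M}$ uniformly among the sign vectors with exactly $M_+$ entries equal to $s_j$. Thus $M^{-1}\sum_m\xi_{mj}=\beta s_j$.

Write $u_j=u(\omega_j)$, and set
$$\gamma_0=1,\qquad\gamma_k=\frac1n\sum_{j\in J_k}s_j\Theta(u_j),$$
$$F_m(\omega)=-\sum_{k=1}^L\sum_{j\in J_k}\Big[\Psi(\gamma_{k-1})\Phi(u_j)+P(u_j)+\frac{\xi_{mj}}\beta\varphi(\omega_j)\Big].\tag{11}$$
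The average $F$ of the $F_m$ is given by (11) with $s_j$ in place of $\xi_{mj}/\beta$. It satisfies $F(\omega_0)=0$ and $|F|\le\frac52LnS$.

Consider the $k$-th coupling term $n\Psi(\gamma_{k-1})\bar\Phi_k$, where $\bar\Phi_k=n^{-1}\sum_{j\in J_k}\Phi(u_j)$. As functions of $u$, both $\gamma_{k-1}$ and $\bar\Phi_k$ are bounded, have at most $n$ nonzero partial derivatives, each $\mathcal O(1/n)$, and have diagonal Hessians of size $\mathcal O(1/n)$. Each group occurs in at most two coupling terms. Hence the part of (11) without $\varphi$ has, in the variables $u$, partial derivatives and Hessian operator norm bounded by absolute constants.

The chain rule, (9), (10) and $p\le\min\{1,\beta R\}$ now give an absolute constant $c_1\ge1$ with
$$-\frac{c_1}{pr^2}\nabla^2h\preceq\nabla^2F_m\preceq\frac{c_1}{pr^2}\nabla^2h.$$
Put $\lambda=\ell pr^2/(2c_1)$. Then $\lambda F_m$ satisfies (A3) with constant $\ell/2$.

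**Step 3: points with $\gamma_L<1/2$ are far from stationary.** At such a point, let $k$ be the first index with $\gamma_k<1/2$. Then $\Psi(\gamma_{k-1})=1$, and the set
$$J=\{j\in J_k:s_j\Theta(u_j)<1\}$$
has more than $n/4$ elements. For $j\in J$, with the convention $\bar\Phi_{L+1}=0$,
$$-s_j\frac{\partial F}{\partial u_j}=s_j\big(\Phi'(u_j)+P'(u_j)\big)+\frac{d\varphi}{du}(u_j)+\Psi'(\gamma_k)\bar\Phi_{k+1}\Theta'(u_j)\ge e^{-3}.$$
To check the inequality, note that the last two terms are nonnegative and consider two cases.

- If $s_j=1$, then $u_j<S-1$. We have $\Phi'=1$ on $[0,2]$ and $P'=1$ on $[2,S-3]$, and (10) applies on $[S-3,S]$.
- If $s_j=-1$, then $u_j>S-2$. Here $\Phi'=P'=0$, and (10) applies.

For $0<\tau\le1/e$, set $z_j=\omega_j+s_j\tau r\sqrt{v(\omega_j)}$ on $J$, and $z_j=\omega_j$ elsewhere. By (9), each $u_j$ moves by at most one. Thus $z\in C$ and $d_h(z,\omega)\le|J|e^2\tau^2r^2/2$. With $\tau=\lambda/(4e^5\ell r^2)$,
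$$\langle\lambda\nabla F(\omega),\omega-z\rangle-4\ell d_h(z,\omega)\ge|J|\big(\lambda\tau e^{-3}-2\ell e^2\tau^2r^2\big)\ge c_2\ell r^2p^2n,\tag{12}$$
where $c_2=(128e^8c_1^2)^{-1}$.

Choose
$$n=\Big\lceil\frac{8\varepsilon}{c_2\ell r^2p^2}\Big\rceil,\qquad L=\Big\lfloor\frac{c_3p\Delta}{S\varepsilon}\Big\rfloor,\qquad c_3=\frac{c_1c_2}{24},$$
and take $c=c_3/1000$ in the statement. The hypotheses imply
$$1\le L\le\Delta/\varepsilon,\qquad\frac8{c_2}\log\frac{M\Delta}\varepsilon\le n\le\frac{16\varepsilon}{c_2\ell r^2p^2}.\tag{13}$$
The right side of (12) is at least $8\varepsilon$, and $|\lambda F|\le5\Delta/6$.

**Step 4: confinement.** Let $\rho=\|\omega-\omega_0\|_2$ and $\kappa=8\varepsilon+2\ell/v(a)$. For $B\ge1$, define
$$f_m(\omega)=\lambda\,\varsigma(4-\rho/B)\,F_m(\omega)+\kappa\int_0^\rho\varsigma(w/B-1)\,dw.\tag{14}$$
Then $f(\omega_0)=0$ and $f\ge-5\Delta/6$, so (A1) holds.

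The functions $F_m$ depend on only $Ln$ coordinates. Their derivatives up to order two are bounded independently of $d$, $B$ and the random choices. The $\mathcal O(1/B)$ terms below have the same uniformity. Differentiating (14) gives, in operator norm,
$$\nabla^2f_m=\lambda\,\varsigma(4-\rho/B)\,\nabla^2F_m+\mathcal O(1/B).$$
Since $\nabla^2h\succeq I/v(b)$, Assumption (A3) holds with constant $3\ell/4$ for large $B$.

If $\rho\le3B$, the hidden partial derivatives of $f$ differ from those of $\lambda F$ by $\mathcal O(1/B)$. When also $\gamma_L<1/2$, (12) gives $\mathcal G(\omega)\ge8\varepsilon-\mathcal O(1/B)$.

If $\rho>3B$, let $y$ be the vector $(\omega-\omega_0)/\rho$ with its hidden coordinates set to zero. Then $z=\omega-y\in C$, and
$$\langle\nabla f(\omega),y\rangle\ge\kappa-\mathcal O(1/B),\qquad4\ell d_h(z,\omega)\le2\ell/v(a).$$
Again $\mathcal G(\omega)\ge8\varepsilon-\mathcal O(1/B)$. We can therefore fix $B$, independently of $d$, so that (A3) holds with constant $3\ell/4$ and
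$$\mathcal G(\omega)\ge4\varepsilon\quad\text{whenever }\rho>3B\text{ or }\gamma_L<1/2.\tag{15}$$

**Step 5: a simulated oracle.** Fix the random seed of the algorithm, and let $t_0=\lfloor M/500\rfloor$. Suppose the algorithm makes fewer than $L(t_0+1)$ queries. Count its output as one more query, and divide the queries into at most $L$ consecutive phases of length $t_0+1$.

In phase $k$, the simulated oracle answers using (14), with the outer sum in (11) stopped at $k$. Its answer to $(m,\omega)$ is determined by the locations $J_1,\dots,J_k$, the signs and entries of groups $1,\dots,k-1$, and the single row $(\xi_{mj})_{j\in J_k}$.

Call a query in phase $k$ *good* if either $\rho\ge4B$, or both of the following hold:

- (a) $u_j<1$ for every $j\in J_{k+1}\cup\dots\cup J_L$;
- (b) $\gamma_{k'}<1/4$ for every $k'\ge k$.

At a good query, the omitted terms and their gradients vanish, so the simulated and true answers agree. If every query of the simulated run is good, the two runs coincide and (15) applies to the output. It remains to show that this happens with probability at least $1/2$.

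**Step 6: probability of a bad query.** Fix a query in phase $k$ of the simulated run.

If $\rho<4B$, at most $(4B)^2/(u^{-1}(1)-a)^2$ coordinates have $u_j\ge1$. Given the information available so far, the later groups are uniform among the remaining coordinates. The probability that $\rho<4B$ and (a) fails thus tends to zero as $d\to\infty$, uniformly over algorithms. Choose $d$ so that these probabilities sum to at most $1/4$ over all queries.

For $k'>k$, the signs of group $k'$ are independent of the query and of the locations. Hoeffding's inequality gives $\mathbb P(\gamma_{k'}\ge1/4)\le e^{-n/32}$.

For group $k$, the query depends on at most $t_0$ rows, together with information independent of that group's signs and entries. Given the signs and the rows already seen, the law of a new row does not depend on which unseen index is requested. We may therefore assume that the query is a function of the first $t_0$ rows and the independent information. Let $X_j$ consist of the first $t_0$ entries in column $j$, and let $\mu_j=\mathbb E[s_j|X_j]$. The pairs $(s_j,X_j)$ are i.i.d.

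We claim that $\mathbb E|\mu_j|\le1/8$. This expectation is the total variation distance between the laws of $X_j$ given $s_j=1$ and given $s_j=-1$. It is zero if $t_0=0$, so assume $M\ge500$. Given any history of fewer than $t_0$ entries, the probabilities that the next entry is $+1$ under the two laws lie in $[1/4,3/4]$. They differ by at most
$$\frac{\beta M}{M-t_0}\le\frac{1.1}{\sqrt M}.$$
Each entry thus contributes at most $\frac{16}3\cdot\frac{1.21}M<\frac7M$ to the KL divergence. Pinsker's inequality bounds the total variation distance by $\sqrt{7/1000}<1/8$, proving the claim.

Since $|\Theta|\le1$,
$$\gamma_k\le\frac1n\sum_{j\in J_k}(s_j-\mu_j)\Theta(u_j)+\frac1n\sum_{j\in J_k}|\mu_j|.$$
Conditionally on the $X_j$ and the independent information, the first average has independent centered terms, each in an interval of length at most two. The second average has i.i.d. terms in $[0,1]$ with mean at most $1/8$. Applying Hoeffding's inequality to each, with deviation $1/16$, gives
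$$\mathbb P(\gamma_k\ge1/4)\le2e^{-n/512}.$$

There are at most $LM$ queries. By (13), the probability that (b) ever fails is at most $2L^2Me^{-n/512}\le1/4$. Hence all queries are good with probability at least $1/2$.

Averaging over the seed and using (15), some fixed instance has $\mathbb E\mathcal G(\hat\omega)\ge2\varepsilon$. A successful algorithm must therefore have
$$Q\ge L(t_0+1)\ge\frac{LM}{500}\ge c\,\frac{pM\Delta}{S\varepsilon}.\qquad∎$$

## B PROOFS OF SECTION 5

### B.1 Proof of Corollary 1

The map $\omega\mapsto\omega\omega^\top$ is matrix convex, so $V$ is concave and we may take $W=V$. For a categorical distribution with probabilities $(p_i)$, the variance of a function $g$ is $\min_x\sum_ip_i(g_i-x)^2$. It changes by at most a factor $1/\delta$ over $C$. Thus (A2) holds with $\alpha=1$ and $\chi=1/\delta$.

To check (A3), fix $\omega$ and a direction $y$. Each categorical factor is affine in its expectation parameter, so
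$$q_{\omega+ty}(x)=q_\omega(x)\prod_j\big(1+t\,\phi_j(x_j)\big).$$
Under $q_\omega$, the scores $\phi_j(X_j)$ are independent and centered, and $\sum_j\mathbb E\phi_j^2=y^\top\nabla^2h(\omega)y$. For any function $\mathcal L$,
$$\frac{d^2}{dt^2}\Big|_{t=0}\mathbb E_{q_{\omega+ty}}\mathcal L=\mathbb E_{q_\omega}\Big[\mathcal L\sum_{i\ne j}\phi_i\phi_j\Big].$$
The sum on the right is centered, with variance at most $2(y^\top\nabla^2h(\omega)y)^2$. If $\mathcal L$ has oscillation at most $B_0$, its standard deviation is at most $B_0/2$. Cauchy–Schwarz bounds the absolute value of the second derivative by $(B_0/\sqrt2)\,y^\top\nabla^2h(\omega)y$.

Since $\mathrm{KL}(q_\omega,p_0)$ is $h$ plus an affine function, (A3) holds with the stated $\ell$. Apply Proposition 2. ∎

### B.2 Proof of Corollary 2

For the upper bound, take $W(\omega)=2b\,\mathrm{diag}(\omega)$. Then (A2) holds with $\alpha=\chi=b$ and $n_0=1$. The additive term $M$ in Proposition 2 is absorbed because $\Delta/\varepsilon\ge\sqrt M$.

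For the lower bound, take $r=1/\sqrt2$. Then $R=b$, $S=\log b$ and $p=\min\{1,b/\sqrt M\}$. Apply Proposition 4. ∎

### B.3 Proof of Corollary 3

Use the construction of Appendix A.4 with $v(x)=x^2$ and $r=1$, so that $h=h_0$. Once $d$ is fixed, there are finitely many instances, and each $f_m$ extends smoothly to a neighborhood of $C$. Choose a smooth function $\mathcal L_m$, compactly supported in $(0,\infty)^d$, that equals $f_m(x)-h_0(x)-\sum_jx_j$ near $C$. Take independent unit exponential priors and likelihood factors proportional to $\exp(-\mathcal L_m/M)$.

A draw from the Gamma family with shape $k$ and mean $\omega$ is $\omega\circ Z$, where $\circ$ is the coordinatewise product and the $Z_j$ are independent with mean $1$ and variance $1/k$. Up to additive constants, the terms in (1) are
$$\tilde f_m(\omega)=h_0(\omega)+\sum_j\omega_j+\mathbb E\mathcal L_m(\omega\circ Z).$$
Differentiating under the expectation shows that $\tilde f_m\to f_m$ uniformly on $C$ as $k\to\infty$, together with the first two derivatives.

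The original instances have smoothness constant $3\ell/4$ and gap at most $5\Delta/6$. For large $k$, the $\tilde f_m$ therefore satisfy (A1) and (A3), and their measure $\mathcal G$ differs from the original one by less than $\varepsilon$. The exact oracle for $f_m$ is then also a $\delta$-accurate oracle for $\tilde f_m$. Appendix A.4 gave $\mathbb E\mathcal G(\hat\omega)\ge2\varepsilon$ on some original instance, so the algorithm fails on the corresponding posterior. ∎

### B.4 Proof of Corollary 4

If $v$ is concave, Proposition 2 with $W=V$ gives the square-root speed-up. For each non-concave $v$ in the statement and each large $M$, we choose an interval with $R=\sqrt M$, so that $\max v/\min v=M$. Taking $\Delta/\varepsilon$ large, and then $\varepsilon/\ell$ large, Proposition 4 gives a cost per step of at least $cM/S$.

- **Quadratic $v$ with leading coefficient $v_2>0$.** After a reflection if necessary, the mean domain contains a half-line $[a,\infty)$ on which $(\sqrt v)'\in[\sqrt{v_2}/2,2\sqrt{v_2}]$. With $r=1/(2\sqrt{v_2})$, we have $\log R\le S\le4\log R$. The cost is $\Omega(M/\log M)$.
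- **$v=x^\nu$ with $1<\nu<2$.** On $[1,b]$, take $r=1$. Then $R=b^{\nu/2}$ and $\log b\le S\le b^{1-\nu/2}/(1-\nu/2)$. With $b=M^{1/\nu}$, the cost is $\Omega_\nu(M^{3/2-1/\nu})$.
- **$v=x^\nu$ with $\nu>2$.** On $[1,b]$, take $r=(2/\nu)b^{1-\nu/2}$. Then $S=\Theta_\nu(b^{\nu/2-1})$. With $b=M^{1/\nu}$, the cost is $\Omega_\nu(M^{1/2+1/\nu})$.

Each bound eventually exceeds $\sqrt M$ times any fixed power of $\log M$. This proves the first statement.

For the second, let $1<\nu<2$ and $e^6\le b\le M^{1/\nu}$. The second case above gives $S\ge6$, $R\le\sqrt M$ and $R/S\ge(1-\nu/2)b^{\nu-1}$, so Proposition 4 yields the lower bound. For the upper bound, $W(\omega)=b^{\nu-1}\mathrm{diag}(\omega)$ satisfies (A2) with $\alpha=b^{\nu-1}$, $\chi=b$ and $n_0=1$. Apply Proposition 2. ∎
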